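# Cohesion without Segregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Allmis (2024), ideological agents choose whom to tolerate and benefit from allies who share their opponents. That paper states that the bilateral equilibrium is unique and ordered by ideology, and that it consists of two camps when cohesion is valuable enough. We study how far this conclusion holds under its ratio-form contest with cohesion benefit $\beta y^\alpha$ and $\beta$ large. For every fixed positive $\alpha\neq1$, large societies with a small effort cost have exponentially many ordered equilibria. Each differs from every segregated network in a constant fraction of all relationships. For $\alpha=1$ and $n\ge6$ agents, every ordered equilibrium has two camps. The same holds in large societies when $\alpha\ge n\ln\gamma$, where $\gamma$ is the golden ratio. An example with effort costs of order $1/n$ shows that the constant $\ln\gamma$ cannot be improved.

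**Keywords:** Networks, Cohesion, Structural balance, Multiple equilibria

**JEL Classification Numbers:** C72, D74, D85

## 1 Introduction

A faction campaigns more effectively against a rival when its allies oppose that rival too. It is natural to expect that a strong enough motive of this kind splits society into two camps, since anyone with allies on both sides blurs the line between them.

Allmis (2024) formalizes this idea. Agents on an ideological line choose an interval of tolerable types and an effort. Mutual tolerance creates alliances, and all other pairs are in dispute. An agent's *cohesion* in a dispute is the number $y$ of her allies who also oppose the other party. In the parametric model it pays $\beta y^\alpha$. Propositions 1 and 2(i) of that paper state that the equilibrium is unique and consists of two cliques once cohesion is sufficiently effective.

We show that both statements fail, and that no increase in $\beta$ repairs them. For every fixed exponent $\alpha\ne1$, we construct exponentially many overlapping equilibria in large societies with a small effort cost. In each, a centre keeps allies on both sides and divides into small groups that lean left or right by different amounts. The boundaries between the groups can be placed almost freely.

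We then ask which exponents rescue the two-camp conclusion among equilibria that are ordered by ideology. The only fixed exponent that does so in all large societies is $\alpha=1$. Convexity also does so eventually, but the threshold grows linearly with the population. It is reached when one more ally always multiplies the benefit from cohesion by the golden ratio. Just below it, three extremists can hold an overlapping society together.

The model builds on tolerance in Genicot (2022), socialization efforts in Cabrales et al. (2011), and the solution concept of Goyal and Vega-Redondo (2007). Segregation is a form of structural balance (Cartwright and Harary, 1956), which Hiller (2017) derives in a different game of signed network formation.

The closest examples of stable imbalance are the jammed states of Antal et al. (2005) and Marvel et al. (2009), and the unbalanced equilibria of Cisneros-Velarde and Bullo (2019). Chatterjee et al. (2022) obtain $2^{\Omega(n\log n)}$ jammed states by relabelling a ring of clusters. We borrow from this literature the use of blocks of identical agents. Those states, however, need only resist a change in one relationship. Ours must resist two agents who revise their efforts and many relationships at once. Ideology also fixes the order of the agents, so relabelling cannot be the source of multiplicity.

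Section 2 presents the model. Section 3 treats fixed exponents, and Section 4 finds the convexity threshold. Section 5 discusses the scope of the results, and Section 6 concludes. The appendices contain the proofs.

## 2 The model

**Players:** Players $1,\dots,n$ have ideologies $0=\theta_1<\dots<\theta_n=1$. All results hold for every such profile.

**Strategies:** Player $i$ chooses an effort $x_i\ge0$ and an interval $[\underline t_i,\bar t_i]\subseteq[0,1]$ containing $\theta_i$. Let $K_i$ be the set of players whose types lie in it. Write $x(S)=\sum_{k\in S}x_k$.

**Network formation:** If $i$ and $j$ tolerate each other and both exert positive effort, then
$$g_{ij}=\min\{1,\;x_ix_j/x(K_i\cup K_j)\}.$$
Otherwise $g_{ij}=0$. This includes the case $j=i$. The *strength* of $i$ is $\lambda_i=\sum_jg_{ij}$.

**Network definitions:** Distinct players are *allies* if $g_{ij}>0$ and *opponents* otherwise. The *graph* records who is allied with whom. Let $N_i$ and $O_i$ be the allies and opponents of $i$, and let $N[i]=N_i\cup\{i\}$.

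A graph is *segregated* if its components are cliques, and *overlapping* otherwise. A strategy profile is *ordered* if $\underline t_i$ and $\bar t_i$ are nondecreasing in $i$. A graph is *ordered* if $N[i]=\{l_i,\dots,r_i\}$ with $l_i$ and $r_i$ nondecreasing. Its *canonical intervals* are $[\theta_{l_i},\theta_{r_i}]$.

**Benefits:** Let $\lambda_{ij}=|N_i\cap O_j|$ and $h(y)=y^\alpha$. The *cohesion payoff* of $i$ is $U_i=\sum_{j\in O_i}h(\lambda_{ij})$. Her utility is
$$u_i=\sum_{j\in O_i}\Big(\frac{\lambda_i^\phi}{\lambda_i^\phi+\lambda_j^\phi}-\frac12\Big)+\beta U_i-cx_i-\tau\big[(\theta_i-\underline t_i)^2+(\bar t_i-\theta_i)^2\big],$$
where $\alpha,\beta,c,\tau>0$ and $\phi\in(0,1]$, and $0/0$ is read as $1/2$.

This is the ratio form in Allmis (2024, Definition 1). Where that paper's notation admits two readings, we follow its text: disputes are the pairs with $g_{ij}=0$, and cohesion does not count the player herself, so that it is at most $n-2$. Its measure of the effectiveness of cohesion is $\beta\min_{1\le y\le n-2}\delta(y)$, where $\delta(y)=h(y)-h(y-1)$. This measure tends to infinity with $\beta$.

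A profile is a *bilateral equilibrium* (BE) if no player gains by deviating alone, and no pair has a deviation under which one gains and the other does not lose. "For large $\beta$" means for every $\beta$ above a bound that may depend on $n$ and the other parameters.

## 3 Equilibrium characterization

Take an ordered graph with its canonical intervals. In a *move*, one or two players choose new intervals, and alliances follow mutual tolerance. The other players tolerate only their allies, so the only possible new link joins the two movers. Apart from the other mover, a mover can lose only her leftmost and rightmost allies. If the new link forms, each mover keeps all her allies on the side facing the other.

The graph is *stable* if no move strictly raises the cohesion payoff of every mover. It is *rigid* if every move that changes it strictly lowers the cohesion payoff of some mover.

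Efforts *$\kappa$-support* the graph if they lie in $[\kappa n,n/\kappa]$ and, for each $i$,
$$x_ix_k\ge x(N[i]\cup N[k])\quad\text{for all }k\in N[i],\tag{1}$$
with equality for at least $\kappa n$ players $k$. All links then have weight one.

**Lemma 1.**

*(i) For large $\beta$, the graph of every ordered BE is ordered and stable.*

*(ii) Fix $\kappa\in(0,1)$, $\phi$ and $c<\phi\kappa^4/16$, and let $n$ be large. Take a rigid ordered graph in which everyone has at least $\kappa n$ allies and $\kappa n$ opponents. For large $\beta$, its canonical intervals and any $\kappa$-supporting efforts form a BE.*

Part (ii) needs an argument because $\beta$ plays no role in deviations that preserve the graph. Two opponents might save effort together, or a player might raise her effort to congest her opponents' links.

Our first main result is the following.

**Proposition 1.** *Fix $\alpha\ne1$ and $\phi$. There are $\bar c,\chi>0$ such that the following holds for every $c<\bar c$, all sufficiently large $n$, every $\tau$, and large $\beta$. At least $2^{\chi n}$ distinct graphs arise in ordered bilateral equilibria, each differing from every segregated graph in at least $\chi n^2$ pairs.*

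Both orders of magnitude are the largest possible. There are fewer than $n^2$ pairs. There are also at most $4^n$ ordered graphs, since each is determined by the nondecreasing sequence $(r_i)$.

For the intuition, consider a moderate whose group shares all her alliances. If she alone drops an outer ally, her group gives her no cohesion in the new dispute. If she alone befriends an opponent, she gives up a dispute in which her group did count. This wedge holds her in place. Moreover, allies on the left raise the value of disputes with the right, so many different leanings can be sustained side by side. Groups of bounded size suffice, which leaves a linear number of free choices.

The exception in Proposition 1 is necessary.

**Proposition 2.** *Let $\alpha=1$ and $n\ge6$. For large $\beta$, every ordered BE consists of exactly two cliques.*

## 4 Dispute technology and extremists

We now let the exponent grow with the population. Write $\gamma=(1+\sqrt5)/2$.

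**Proposition 3.**

*(i) Let $n$ be sufficiently large and $\alpha\ge n\ln\gamma$. For large $\beta$, every ordered BE consists of exactly two cliques.*

*(ii) Fix $\epsilon\in(0,1)$ and $\phi$. Let $n$ be sufficiently large and $(\ln n)^2\le\alpha\le(1-\epsilon)n\ln\gamma$. There is an interval of effort costs of order $1/n$ for which, for every $\tau$ and large $\beta$, some ordered BE is connected and overlapping.*

The example has one extremist on the left and two on the right. A moderate earns $h(y+1)$ against the first and $h(y)$ against each of the others, where $y$ is close to $n$. Befriending an extremist on the right yields $h(y+2)+h(y)$ instead. She refuses when
$$h(y+2)<h(y+1)+h(y),$$
that is, when benefits grow more slowly than the Fibonacci numbers. Part (i) shows that no ordered construction does asymptotically better.

Say that cohesion *forces two camps* at $(n,\alpha)$ if, for all $\phi,c,\tau$ and large $\beta$, every ordered BE consists of two cliques. Let $\alpha^*(n)$ be the supremum of the exponents at which this fails. The three propositions give the following.

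**Corollary 1.** *For fixed $\alpha$, cohesion forces two camps at all large $n$ if and only if $\alpha=1$. Moreover, $\alpha^*(n)/n\to\ln\gamma=0.481\ldots$*

## 5 Discussion

**Uniqueness:** The uniqueness argument in Allmis (2024) infers from the existence of two equilibria that some player is indifferent, which generic ideologies rule out. Our equilibria involve no such indifference. Every deviation that changes the graph strictly hurts a deviator.

**Orderedness:** The counterexamples are equilibria against all unilateral and bilateral deviations, ordered or not. The positive results assume that the equilibrium is ordered. Lemma 1 of Allmis (2024) asserts this for every BE. We do not rely on that assertion, and we make no claim about unordered equilibria.

**Scope:** The examples require the stated effort costs, and we treat only the ratio form. Exponents that diverge more slowly than $(\ln n)^2$ are not covered. The positive results are not vacuous: Appendix B shows that two-camp equilibria exist for $\alpha\ge1$, small $c$, large $n$ and large $\beta$.

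## 6 Conclusion

A high value of cohesion does not by itself segregate society. Among ordered equilibria of large societies, it produces two camps when returns are linear or extremely convex. With any other fixed exponent and a small effort cost, it sustains exponentially many overlapping networks. Comparative statics for polarization in that range therefore require a theory of equilibrium selection.

## Appendix A: Proofs

The *value* $\Gamma_{ij}$ of link $ij$ to $i$ is $U_i$ with the link minus $U_i$ without it, holding all other links fixed. Thus
$$\Gamma_{ij}=\sum_{k\in O_i\cap O_j}\delta\big(\lambda_{ik}+\mathbf 1[j\in O_i]\big)-h(\lambda_{ij}).\tag{A-1}$$
Say that $i$ *wants* an opponent $j$ if $\Gamma_{ij}>0$. A stable graph has three properties.

- **(S1)** $\Gamma_{ij}\ge0$ for $j\in\{l_i,r_i\}\setminus\{i\}$.
- **(S2)** No two opponents want each other.
- **(S3)** The graph is not complete. Otherwise, players 1 and 2 would gain by both dropping $n$.

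### Proof of Lemma 1

(i) Suppose a player shrinks her interval to the hull of the types in $N[i]$. This preserves the graph and her opponents' strengths, and weakly raises her own strength. It also saves tolerance costs. In a BE her interval is therefore $[\theta_{l_i},\theta_{r_i}]$, where $l_i=\min N[i]$ and $r_i=\max N[i]$.

If $i<j\le r_i$, orderedness gives $l_j\le l_{r_i}\le i$. Then $j$ tolerates $i$, and both exert positive effort because both have allies. Hence $j\in N_i$. The left side is symmetric, so the graph is ordered.

Any move can be implemented by letting a mover with zero effort choose effort one. The terms of her utility other than $\beta U_i$ fall by at most $n+c+\tau$. There are finitely many graphs, so stability follows for large $\beta$.

(ii) A deviation that changes the graph changes it as some move does, since zero effort acts like tolerating nobody else. Some deviator's $U_i$ falls, while her other terms rise by at most $n+cx_i+\tau$. For large $\beta$ she strictly loses.

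Now let $i$ and $j$ deviate without changing the graph. For a unilateral deviation, omit all terms in $j$. Intervals can only widen, so tolerance costs do not fall. We use the following notation:

- $d_i=|N[i]|$ is the initial strength of $i$, and $(1-e_i)d_i$ is her new strength, with $0\le e_i<1$.
- $x_i^+$ and $x_i^-$ are the positive and negative parts of her effort change, and $x^\pm=x_i^\pm+x_j^\pm$.
- $\underline x$ and $\bar x$ are the smallest and largest initial efforts.
- $P(r)=r^\phi/(1+r^\phi)$, $P_{ik}=P(d_i/d_k)$, and $W_i=\sum_{k\in O_i}\phi P_{ik}(1-P_{ik})$.

By (1), links between non-deviators keep weight at least $1/(1+z)$, where $z=x^+/\underline x^2$. Let $k\ne j$ be an opponent of $i$. Let $w_k$ be the weight lost on link $kj$, or zero if there is no such link. The new strength of $k$ is at least $(d_k-w_k)/(1+z)$.

The function $P$ is concave and $rP'=\phi P(1-P)$. Hence $i$ gains at most
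$$\phi P_{ik}(1-P_{ik})\Big[-e_i+(1+z)\Big(1+\frac{w_k}{d_k-1}\Big)-1\Big]$$
against $k$. Also $\sum_kw_k\le ne_j$. If $j\in O_i$, then $i$ gains at most $e_j-\phi P_{ij}(1-P_{ij})e_i$ against $j$, because $P((1-e_j)r)\ge(1-e_j)P(r)$.

Next we bound the effort saved. Let $T_i$ count the equalities in (1). If $x_i^->0$, each corresponding link $ik$ with $k\ne i,j$ has new weight at most $(x_i-x_i^-)x_k/(x_ix_k-x^-)$. It therefore loses at least $x_i^-/\bar x-x^-/\underline x^2$. With $R_i=\bar xd_i/(T_i-2)$, this gives $x_i^-\le R_ie_i+O(x^-/n)$.

Adding the same bound for $j$ shows $x^-=O(n)(e_i+e_j)$. Altogether,
$$\Delta u_i\le-(W_i-cR_i)e_i+O(e_j)+O(c)(e_i+e_j)-cx_i^++(1+o(1))\frac{W_i}{\underline x^2}\,x^+.\tag{A-2}$$
The term $O(e_j)$ is absent if $j$ is neither an opponent of $i$ nor allied with one. So far we have not used the lower bound on $|O_i|$.

That bound gives $\phi\kappa^2n/4\le W_i\le n$, while $R_i\le2n/\kappa^2$. Sum (A-2) over the deviators. Each $e_i$ has coefficient $-\Omega(n)$, and each $x_i^+$ has coefficient $-c+O(1/n)$. The sum is nonpositive for large $n$. ∎

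### Proof of Proposition 1

We first choose the sizes of the blocks, then the alliances of the centre, and finally the efforts.

**Lemma A-1.** *For $\alpha\ne1$ there are $a,b,m>0$ and an integer $J\ge0$, with $J=0$ if $\alpha>1$, such that the following hold. Here $\ell=a+b$, $z=J\ell$, $\sigma=h'(b+m/2)$, $\mu=zh''(2b+m)$ and $\nu=ah''(b+m)$.*

- **(B1)** $zh'(2b+m)+ah'(b+m)=h(b+m/2)$.
- **(B2)** $\mu\le0$ and $|\nu|<\sigma$.
- **(B3)** $(a+z)h'(\ell+v)>h(a)$ for $0\le v\le m$, and $bh'(\ell)>h(m)$.
- **(B4)** $zh'(\ell)+mh'(a)<h(\ell)$.
- **(B5)** If $J\ge1$, then $(z-\ell)h'(2b+m)+2ah'(b+m)<h(2b+m)$.

*Proof.* For $\alpha>1$, take $b=m=2$ and $a=4(3/4)^\alpha/\alpha$. Then (B1) holds, $\mu=0$, and $\nu/\sigma=3(\alpha-1)/(4\alpha)$. Conditions (B3) and (B4) follow from strict convexity and $h(0)=0$.

For $\alpha<1$, take $J=\lceil1/\alpha\rceil-1$, so that $\alpha J<1\le\alpha(J+1)$. Set $\ell=1$ and, for the moment, $m=0$. Equation (B1) has the simple root
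$$b=\frac{\alpha(1+2^{\alpha-1}J)}{1+\alpha}\in(1/2,1).$$
Then $\mu<0$ and $|\nu|/\sigma=(1-\alpha)a/b<1$. Condition (B3) follows from $\alpha(a+J)\ge1-\alpha+\alpha a>a^\alpha$. Condition (B4) reads $\alpha J<1$.

By (B1), the left side of (B5) minus its right side equals
$$[h(b)-h(2b)]+[ah'(b)-h'(2b)].$$
This is negative because $a<1/2<2^{\alpha-1}$. The root and the strict inequalities persist for small $m>0$. ∎

We use the values constructed in this proof. The conditions are homogeneous, so we rescale to $2\ell+m+z=1$.

Let $I=[t_0,m-t_0]$, where $t_0=m/2-\varepsilon$. A centre player at position $t\in I$ will have masses $p(t)$ and $q(t)=p(m-t)$ of allies in the left and right cliques. Define
$$\Phi(t,q,s)=zh'(m+p(t)+q)+(\ell-p(t_0))h'(m+q)-\int_{t_0}^th'(q+m-u)\,p'(u)\,du-h(p(t)+s).$$
This is the continuum form of (A-1) for a link to a player on the right who is opposed by a mass $s$ of the centre.

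**Lemma A-2.** *For small $\varepsilon>0$ there is $p\in C^1(I)$ with $\Phi(t,q(t),t)=0$ on $I$, $p=b+O(\varepsilon)$, and $p'=-\sigma/(2\sigma+\nu)+O(\varepsilon)$.*

*Proof.* Substitute $t=m/2+\varepsilon\xi$ and $p(t)=b+\varepsilon Y(\xi)$. Near $\varepsilon=0$, all arguments of $h$ and $h'$ are bounded away from zero. Thus $\Phi(t,q(t),t)$ is a smooth map of $(\varepsilon,Y)\in\mathbb R\times C^1[-1,1]$ into $C^1[-1,1]$ there.

By (B1) the map vanishes at $\varepsilon=0$. Its quotient by $\varepsilon$ therefore extends smoothly, and at $\varepsilon=0$ it equals
$$\mu\big(Y(\xi)+Y(-\xi)\big)+\nu Y(-\xi)-2\sigma Y(\xi)+\big(\sigma-h'(b+m)\big)Y(-1)-\sigma\xi .$$
Modulo constants, the linear part multiplies odd functions by $-(2\sigma+\nu)$ and even functions by $2\mu+\nu-2\sigma$. It multiplies constants by $2\mu+\nu-\sigma-h'(b+m)$. All three factors are negative by (B2), so the linear part is invertible.

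The solution at $\varepsilon=0$ is affine with slope $-\sigma/(2\sigma+\nu)$. The implicit function theorem gives the claim. ∎

For $q=b+O(\varepsilon)$ and $s\in I$, and with $\varepsilon$ small,
$$\partial_s\Phi=-\sigma+O(\varepsilon),\qquad \partial_t\Phi=\sigma\frac{2\sigma-\mu}{2\sigma+\nu}+O(\varepsilon)\ge\frac{2\sigma}3.\tag{A-3}$$

**The graphs.** Divide the players into consecutive cliques $L,C,R$, followed by $J$ *outer* cliques. The centre $C$ has $mn+O(1)$ members, and every other clique has $\ell n+O(1)$.

Let $M$ be a large constant, and cut $I$ into $\lfloor2\varepsilon n/M\rfloor$ equal cells. Choose as *nodes* $t_0<t_1<\cdots$ any set of grid points containing both ends and all even-numbered points. Consecutive nodes are between $M/n$ and $4M/n$ apart.

Assign the $i$th member of $C$ to a node $t_k$ nearest to $i/n$. Link her to the last $\lfloor np(t_k)\rfloor$ members of $L$ and the first $\lfloor nq(t_k)\rfloor$ members of $R$. There are no other links between cliques.

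Since $p'<-1/3$, the graph is ordered, and different node sets give different graphs. There are $2^{\Omega(n)}$ node sets.

Let $A\subset L$ and $E\subset R$ be the players with no ally in $C$. Let $B\subset L$ and $D\subset R$ be those allied with all of $C$. Up to $O(\varepsilon)$, the sets $A,E$ have mass $a$ and the sets $B,D$ have mass $b$. The remaining $O(\varepsilon n)$ members of $L\cup R$ are *stair players*. A stair ally of a centre player is *marginal* for that centre player. In every other case an ally is *ordinary*.

**Lemma A-3.** *There is $\eta>0$, depending only on $\alpha$, with the following property. Choose in turn $\eta_0$ small, $\varepsilon$ small, $M$ large and $n$ large. Then:*

*(a) A link to an ordinary ally has value at least $\eta n^\alpha$. This remains true if every ally set changes by at most $\eta_0n+1$ members.*

*(b) Suppose a centre player drops marginal allies one by one, outermost first on each side. Each link has value at least $\sigma Mn^{\alpha-1}/8$ when dropped.*

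*(c) Every pair of opponents can be labelled $i,j$ so that $j\notin C$ and $\Gamma_{ij}\le-\sigma Mn^{\alpha-1}/8$.*

*(d) Deleting more than $\eta_0n$ links of one player lowers her cohesion payoff by $\Omega(n^{1+\alpha})$.*

*Proof.* The table evaluates $\Gamma_{ij}/n^\alpha$ from (A-1), up to errors that vanish as $\varepsilon\to0$ and $n\to\infty$. Mirror cases are omitted. For $i\in L$, $v$ denotes the mass of her allies in $C$.

| $i$ | $j$ | Value | Sign |
|---|---|---|---|
| $L$ | ally in $C$ | $(a+z)h'(\ell+v)-h(a)$ | $+$ by (B3) |
| $L$ | $L$ | at least $bh'(\ell)-h(m)$ | $+$ by (B3) |
| $C$ | $D$ | $h(b+m/2)-h(b)$, by (B1) | $+$ |
| $C$ | $C$ | at least $ah'(b+m)$ | $+$ |
| outer | ally | at least $\ell h'(\ell)$ | $+$ |
| $L$ | $R$ | at most $zh'(\ell)+mh'(a)-h(\ell)$ | $-$ by (B4) |
| outer | opponent outside $C$ | at most $(z+m)h'(\ell)-h(\ell)$ | $-$ by (B4) |
| $C$ | outer | $(z-\ell)h'(2b+m)+2ah'(b+m)-h(2b+m)$ | $-$ by (B5) |

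Here we use that $h$ is concave whenever $z>0$. The first five rows give (a) by continuity, since any additional common opponent contributes a nonnegative term. The last three rows give (c), except for pairs between $C$ and $L\cup R$.

Now take a centre player at node $t$. Suppose she keeps her allies in $L\cup C$ and her first $qn$ allies in $R$, including all of $D$. Her link to a member of $R$ with $sn$ opponents in $C$ has value
$$n^\alpha\Phi(t,q,s)+O\big((1+\varepsilon M)n^{\alpha-1}\big),\tag{A-4}$$
where the implied constant depends only on $\alpha$.

Indeed, the first three terms of $\Phi$ account for the common opponents in the outer cliques, in $A$, and among the stair players of $L$. Rounding, and replacing differences and sums by derivatives and integrals, costs $O(n^{\alpha-1})$. Each of the $O(\varepsilon n)$ stair players has a number of centre allies within $O(M)$ of its continuum value, which costs $O(Mn^{\alpha-2})$ per player.

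Let the $w$th member of $R$ be a marginal ally. Then $w=nq(t')$, where $t_{k-1}<t'\le t_k\le t$ for some $k$. She has $sn+O(1)$ opponents in $C$, where $s=(t_{k-1}+t_k)/2$. With $g=t_k-t_{k-1}$, Lemma A-2 and (A-3) give
$$\Phi(t,q(t'),s)\ge\tfrac23\sigma(t_k-t')-\sigma(s-t')-O(\varepsilon)g\ge\tfrac16\sigma g-O(\varepsilon)g\ge\frac{\sigma M}{7n}.$$
Together with (A-4), this proves (b) for deletions on the right.

Earlier deletions on the left only raise these values. They lower the last term $h(\lambda_{ij})$ in (A-1), add common opponents, and leave cohesion against existing opponents in $L$ unchanged. They lower cohesion against outer players, but in that case $\delta$ is decreasing. The left side is symmetric, so (b) follows.

For an opponent in $R$ we have $s\ge t+M/(2n)-O(1/n)$. Hence $\Phi(t,q(t),s)\le-\sigma M/(3n)$, and (A-4) completes (c).

It remains to prove (d). If $\alpha<1$, (A-1) shows that deleting some links of a player weakly raises the values of her other links. She has $O(\varepsilon n)$ marginal allies, and every link has value at least $-n^\alpha$. So (d) follows from (a).

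If $\alpha>1$, we compute $U_i/n^{1+\alpha}$ up to $O(\varepsilon)+o(1)$. A member of $L$ who keeps masses $y_1,y_2,y_3$ of $A,B,C$ obtains
$$ah(y_1+y_2+y_3)+bh(y_1+y_2)+(m-y_3)h(y_1)+(a-y_1)h(y_3).$$
This increases strictly in $y_2$. At $y_2=b$ it increases strictly in $y_1$ and $y_3$, because $bh'(b)>h(m)$ and $ah'(y_1+b)>h(y_1)$.

A centre player who keeps masses $y_1,y_2,y_3$ of $B,D,C$ obtains
$$ah(y_1+y_3)+ah(y_2+y_3)+(b-y_2)h(y_1)+(b-y_1)h(y_2).$$
This increases strictly in $y_3$ and is strictly convex in each of $y_1,y_2$. Every maximizer therefore has $y_3=m$ and $y_1,y_2\in\{0,b\}$. The corner $(b,b)$ beats $(0,0)$. It also beats $(b,0)$ and $(0,b)$: before rescaling, this comparison reads $a(2^\alpha-1)>2$, and
$$a(2^\alpha-1)>2(3/2)^\alpha/\alpha>2.$$

In both cases, keeping all allies is the unique maximizer. Compactness gives (d). ∎

**Lemma A-4.** *The graphs are rigid.*

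*Proof.* Suppose a move by $i$ and $j$ changes the graph and lowers neither cohesion payoff. For a single mover, omit the terms in $j$. Let $n_i$ be the number of allies that $i$ loses, of whom $n_i^*$ are ordinary.

Deleting a link between $j$ and a third player raises at most one cohesion count of $i$, by one. Adding $ij$ raises each count by at most one. These changes give $i$ at most $2n\max_y\delta(y)=o(n^{1+\alpha})$. By (d), $n_i\le\eta_0n$, and likewise $n_j\le\eta_0n$.

All original disputes have cohesion of order $n$. So do the disputes of a centre player who has dropped only marginal allies. In this range $\delta(y)=O(n^{\alpha-1})$ and $\delta(y+1)-\delta(y)=O(n^{\alpha-2})$. Below, $H$ is a sufficiently large constant depending only on $\alpha$. We account for the change in $U_i$ in four stages.

1. Delete the links that $j$ loses to third players. This adds at most $Hn^{\alpha-1}n_j$.
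2. Add $ij$ if it is new. This adds at most $\Gamma_{ij}+Hn^{\alpha-1}n_j$, since there are at most $n_j$ new common opponents.
3. Delete the marginal allies that $i$ loses, outermost first, assuming $j$ is not among them. In (A-1), the first two stages affect at most the summand for $j$ and shift each other count by at most one. By (b), each deletion costs at least $(\sigma M/8-H)n^{\alpha-1}\ge3Hn^{\alpha-1}$.
4. Delete the ordinary allies that $i$ loses. By (a), each deletion costs at least $\eta n^\alpha$.

Thus, unless $j$ is a marginal ally lost by $i$,
$$\Delta U_i\le2Hn^{\alpha-1}n_j+\Gamma_{ij}\mathbf 1[ij\text{ is new}]-\eta n^\alpha n_i^*-3Hn^{\alpha-1}(n_i-n_i^*).\tag{A-5}$$
Take $\eta_0<\eta/(2H)$.

Suppose no link is new. A mover outside $C$ has only ordinary allies, so (A-5) shows that she loses none. The exception therefore does not arise, and (A-5) holds for all movers. It is negative for the mover who loses the most allies, a contradiction.

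Suppose $ij$ is new, and label the pair as in (c). Since $j\notin C$ and $\Gamma_{ji}\le Hn^\alpha$, (A-5) applied to $j$ gives $n_j\le3H/\eta$. Then
$$\Delta U_i\le(6H^2/\eta-\sigma M/8)\,n^{\alpha-1}<0$$
for large $M$, again a contradiction. ∎

**The efforts.** Give each outer player an effort equal to the size of her clique. This makes (1) an equality on those cliques.

Let $S=L\cup C\cup R$. Consider nonzero vectors $x\ge0$ on $S$ in which every centre coordinate is at least every non-centre coordinate. Define $F(x)$ to equal $F_L=\sqrt{x(L\cup C)}$ on $L$ and $F_R=\sqrt{x(C\cup R)}$ on $R$. For $i\in C$, set
$$F_i=\max\{x(N[i]\cup L)/F_L,\;x(N[i]\cup R)/F_R\}.$$
Since $F_i\ge\max\{F_L,F_R\}$, the continuous map $F$ preserves this convex cone. Brouwer's theorem on the slice $x(S)=1$ gives an $x$ proportional to $F(x)$. As $F$ is homogeneous of degree $1/2$, rescaling gives $x=F(x)$.

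On the cone, $x(C)\ge|C|\,x(S)/n$. Every coordinate of the fixed point is therefore of order $\sqrt{x(S)}$, and hence of order $n$.

Inequality (1) is immediate for links with an endpoint in $L\cup R$. For $i\le k$ in $C$,
$$x_ix_k\ge F_Lx_k\ge x(N[k]\cup L)\ge x(N[i]\cup N[k]).$$
Each member of $S$ attains equality with all of $B$ or all of $D$. Lemma 1(ii) thus applies, with $\kappa$ depending only on $\alpha$.

Finally, each of the $\Omega(n^3)$ triples in $A\times B\times C$ contains exactly two alliances. A segregated graph has no such triple, and changing one pair affects at most $n$ triples. Reaching a segregated graph therefore takes $\Omega(n^2)$ changes. ∎

### Proof of Proposition 2

By Lemma 1(i), it suffices to consider a stable ordered graph. Here $\Gamma_{ij}=|O_i\cap O_j|-\lambda_{ij}$.

Suppose a component is not a clique. Number its members $1,\dots,k$ and let $o=n-k$. Put $v=r_1$, $z=v+1$ and $j=r_v\ge z$. Condition (S1) for the links from $v$ to $j$ and to 1 gives
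$$o+k-r_j\ge l_j-1,\qquad 2j\le o+k+v.\tag{A-6}$$
Since $z\le j$, we get $\Gamma_{1z}=o+k-r_z-(l_z-2)\ge1$. By (S2), $\Gamma_{z1}=o+k-r_z-(r_z-z)\le0$, that is,
$$2r_z\ge o+k+v+1.\tag{A-7}$$
Hence $j<r_z\le k$, and so $v<v':=l_k$.

Let $e=|N[k]|$ and $m=k-v-e\ge0$. By reflection, assume $e\ge v$. Condition (S2) for players 1 and $k$ gives $o+m\le e-1$.

If $o>0$, player 1 and any outsider have at least $e$ common opponents, and each has fewer than $e$ allies. This contradicts (S2). Thus $o=0$ and $k=n$.

Now (A-7) gives $2r_z\ge2(v+m+1)=2v'$, so $j':=l_{v'}\le z\le j$. The first inequality of (A-6) and its mirror image yield
$$n-r_j\ge l_j-1\ge l_{j'}-1\ge n-r_{j'}\ge n-r_j.$$
All these terms equal some $f$, and $f\ge1$ because $j>r_1$. It follows that $j'=z$, that $j<v'$, and that $\Gamma_{vj}=\Gamma_{v'z}=0$.

If $j>z$, let $v$ drop $j$ and let $v'$ drop $z$. These two movers are opponents, and each gains one unit of cohesion against the other. Stability therefore requires $j=z$.

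If $v>f+1$, players $v-1$ and $v$ have the same closed neighborhood, and each gains one unit when both drop $z$. Hence $v=f+1$, and symmetrically $e=f+1$.

As $v=e$, the reflected argument also applies and gives $j=v'-1$. So $m=1$ and $n=2f+3$. But (A-7) with $r_z=n-f$ gives $n\ge3f+2$. Thus $f=1$ and $n=5$, a contradiction.

Every component is therefore a clique, and (S3) rules out a single clique. If there were three or more, members of the two smallest would want each other. ∎

### Proof of Proposition 3(i)

Again consider a stable ordered graph. For $1\le y<n$ we have $h(y+1)/h(y)>e^{\alpha/(y+1)}\ge\gamma$. Since $\ln\gamma/\ln2>0.694$, this ratio exceeds 2 when $y\le0.69n$ and $n$ is large.

By (A-1), convexity and $\gamma(\gamma-1)=1$, player $i$ wants an opponent $j$ in each of these cases:

1. Some common opponent $k$ has $\lambda_{ik}>\lambda_{ij}$.
2. Two common opponents $k$ have $\lambda_{ik}\ge\lambda_{ij}$.
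3. One common opponent $k$ has $\lambda_{ik}\ge\lambda_{ij}$, and $\lambda_{ij}\le0.69n$.

By (S3), players 1 and $n$ are opponents. The cliques $N[1]$ and $N[n]$ are disjoint and have no link between them. Otherwise, $v=r_1$ and $j=r_v>v$ would have no common opponent while $1\in N_v\cap O_j$, contrary to (S1).

It remains to show that $Z=O_1\cap O_n$ is empty. Suppose $z\in Z$.

Since $\lambda_{1n}=|N_1|\ge\lambda_{1z}$, player 1 wants $z$ unless $\lambda_{1z}=|N_1|>0.69n$. In that exceptional case,
$$\lambda_{zn}\le\lambda_{z1}=|N_z|<0.31n,\qquad\lambda_{nz}\le\lambda_{n1}=|N_n|<0.31n.$$
Then $z$ and $n$ want each other, contrary to (S2). So player 1 wants $z$, and by symmetry so does $n$. Player $z$ must want neither, and cases 1 and 3 give
$$\lambda_{z1}=\lambda_{zn}>0.69n\quad\text{for all }z\in Z.\tag{A-8}$$

Let $z=\min Z$ and $z'=\max Z$. If $l_z>2$, then $O_2=O_1$, and $z$ wants $n$ by case 2. Hence $l_z=2$. The equality in (A-8) becomes $r_z-z=\min\{r_z,z'\}-2$, so
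$$|N_1|=z-2=\max\{r_z-z',0\}\le|N_n|.$$
Reflection gives $|N_1|=|N_n|=:b$. If $b=0$, players 1 and $n$ want each other. Thus $b\ge1$, $r_z=n-1$ and $l_{z'}=2$.

The graph is now a chain of five cliques of sizes $1,b,m,b,1$, with consecutive cliques fully linked. By (A-8), $b<0.31n$ and $m>0.38n$.

Let players 2 and $n-1$ both choose $[\theta_2,\theta_{n-1}]$. Before the move each has $h(b+m)+bh(b)$. Afterwards each has at least $h(b+m)+h(m+1)$. Since $h(m+1)/h(b)>(38/31)^\alpha>n$ for large $n$, both gain. This contradicts stability. ∎

### Proof of Proposition 3(ii)

Let $\zeta=\min\{\epsilon/3,1/25\}$, $b=\lfloor\zeta n\rfloor$ and $m=n-2b-4$. Take a chain of cliques $A,B,C,D,E$ of sizes $1,b,m,b+1,2$, with consecutive cliques fully linked. Call the three members of $A\cup E$ *extremists*.

Put $y=b+m-1$ and $\rho=h(y+1)/h(y)$. For large $n$, $1<\rho\le\gamma^{1-\epsilon/2}$. The cohesion payoffs are
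$$U_A=(b+3)h(b),\qquad U_B=2h(y+1)+(b+1)h(b),\qquad U_C=h(y+1)+2h(y),$$
$$U_D=h(y+3)+bh(b+2),\qquad U_E=(b+1)h(b+2)+m.$$
To prove rigidity, suppose a move changes the graph and lowers no mover's cohesion payoff.

**Step 1: A moving extremist does not end with fewer allies.** Player 1 has cohesion at most one against non-movers in $B\cup C$, and she has at most $b+4$ other opponents. With fewer allies she would obtain at most $(b+4)h(b-1)+n<U_A$.

A member of $E$ has cohesion at most two against non-movers in $C\cup D\cup E$. With fewer allies she would obtain at most $(b+2)h(b+1)+n2^\alpha<U_E$. Both comparisons use $h(k+1)\ge(1+\alpha/k)h(k)$.

So a moving extremist loses at most one ally, and she loses none unless a new link forms.

**Step 2: Only disputes with distant extremists matter to the other movers.** A non-mover loses at most two allies. Cohesion against a non-moving non-extremist is therefore at most $b+6$.

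A moving non-extremist must obtain at least $h(y)$, and at most four of her opponents are extremists or movers. Her new number of allies $d$ thus satisfies $4h(d)+nh(b+6)\ge h(y)$. This gives $d\ge y-o(n)$.

Consequently, cohesion against any non-extremist is at most $b+o(n)$. By Step 1, the cohesion of a member of $B$ against $A$, or of a member of $D$ against $E$, is at most $m+3$. Since $\alpha\ge(\ln n)^2$, all these disputes together yield at most $nh(m+3)=o(h(y)/n)$.

Let $V_i$ be the payoff from the remaining disputes. These are with $E$ for $i\in B$, with $A$ for $i\in D$, and with $A\cup E$ for $i\in C$. By convexity, $\delta(y)\ge h(y)/n$. No moving non-extremist can therefore see $V_i$ fall by $\delta(y)$ or more, or by a fixed fraction of $h(y)$.

**Step 3: A new link must form.** Suppose not. Moving extremists lose no allies by Step 1. Movers in $B\cup D$ lose none either, since $V_i$ would fall by at least $\delta(y+1)$.

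Every deleted link thus has a moving endpoint in $C$, and the extremists keep all their allies. Each ally of a centre player opposes player 1 or player $n$. A centre mover who loses an ally therefore sees $V_i$ fall by at least $\delta(y)$, a contradiction.

**Step 4: No new link $ij$, with $i<j$, can form.** There are six cases.

- **$i\in A$, $j\in C$.** Then $V_j\le2h(y+1)$, a fall of at least $(2-\rho)h(y)$.

- **$i\in A$, $j\in D$.** Then $V_j=0$.

- **$i\in A$, $j\in E$.** Player $i$ keeps all of $B$, so $j$ obtains at most $bh(b+2)+n2^\alpha<U_E$.

- **$i\in B$, $j\in E$.** Then $V_i\le h(y+2)\le\rho h(y+1)$, compared with $2h(y+1)$ before.

- **$i\in B$, $j\in D$.** Let $i$ drop $r$ allies and $j$ drop $s$. Then $\lambda_{j1}=y+3-s+\mathbf 1[r\ge1]$, so $s\le\mathbf 1[r\ge1]$. If $r\ge1$, player $j$ keeps a member of $E$, and $V_i\le h(y+1)+h(y)$. This is a fall of at least $\delta(y+1)$. Hence $r=s=0$, and $U_i$ changes by $\Gamma_{ij}=-h(b)<0$.

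- **$i\in C$, $j\in E$.** If $j$ keeps the other member of $E$, then $V_i\le h(y+2)+h(y)$. The fall is at least $(1+\rho-\rho^2)h(y)$, which is a fixed fraction of $h(y)$ because $\rho\le\gamma^{1-\epsilon/2}$. Otherwise the allies of $j$ are $D\cup\{i\}$. She obtains at most $(b+1)h(b+2)+1$, plus one unit for each centre player dropped by $i$. By Step 2, $i$ keeps a centre ally, so this total is below $U_E$.

The graph is rigid.

**Step 5: Efforts.** Set
$$x_A=\xi u,\qquad x_B=u+\xi,\qquad x_C=u,\qquad x_D=u+2\xi',\qquad x_E=\xi'u,$$
where $u=n+O(1)$ is the positive root of $u^2=(n-3)u+b\xi+2(b+1)\xi'$. Then (1) holds with equality on every link of a centre player. Equality between $A$ and $B$, and between $D$ and $E$, requires
$$\xi=\frac{bx_B+mu}{u(x_B-1)},\qquad\xi'=\frac{(b+1)x_D+mu}{u(x_D-2)}.$$
Both right sides equal $1-\zeta+o(1)$, uniformly for $(\xi,\xi')\in[0,1]^2$. Brouwer's theorem gives a solution.

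Inequality (1) holds within $B$ and within $D$ because $x_B\ge x_A$ and $x_D\ge x_E$. It holds within $A$ and within $E$ because $(1-\zeta)^2>\zeta$. These efforts $(\zeta/2)$-support the graph.

As in Lemma 1, rigidity rules out deviations that change the graph when $\beta$ is large. For the other deviations we use (A-2).

Let $\omega=\phi\zeta^\phi/(1+\zeta^\phi)^2$. A centre player has $W_i=(3+o(1))\omega$ and $R_i=(1+o(1))n$. Every other player has $W_i=\Theta(n)$, and in fact $W_i\le(1+o(1))\omega n$, for the following reasons:

- A member of $B\cup D$ has $\zeta n+O(1)$ opponents, and $\phi\zeta/4\le\omega$.
- An extremist has $(1-\zeta)n+O(1)$ opponents. Against all but two, her strength ratio is at most $\zeta/(1-\zeta)+o(1)$, so each contributes at most $\omega/(1-\zeta)+o(1)$.

Since $\underline x=(1-\zeta+o(1))n$, the coefficient of $x^+$ in (A-2) is at most $1.1\,\omega/n$ outside the centre. In the centre it is $O(n^{-2})$.

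Take $c\in[2.3\,\omega/n,\;2.9\,\omega/n]$. For one or two deviators outside the centre, the sum of the inequalities (A-2) is nonpositive. The same holds for one or two centre deviators, since the term $O(e_j)$ is then absent and $W_i-cR_i\ge(0.1-o(1))\omega$.

For $i\in C$ and $j\notin C$, consider $\sqrt n\,\Delta u_i+\Delta u_j$. In the resulting bound, the coefficients of $e_i$, $e_j$, $x_i^+$ and $x_j^+$ are respectively at most
$$-\Omega(\sqrt n),\qquad-\Omega(n),\qquad-c\sqrt n+O(1/n),\qquad-c+1.1\,\omega/n+O(n^{-3/2}).$$
All four are negative for large $n$. The profile is therefore a BE. ∎

## Appendix B: Existence of two-camp equilibria

Let $\alpha\ge1$, and split the players into two consecutive cliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Consider a move that changes the graph. Take a mover who loses the most allies, say $r$. She initially has $d\ge2$ allies, $e\ge2$ opponents, and cohesion payoff $eh(d)$.

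- If $r=0$, the only change is a new link, which has value $-h(d)$.
- If $r\ge1$ and no link is new, her disputes with former allies yield at most $\max\{r,h(r)\}=h(r)\le h(d)-h(d-r)$. Her payoff is at most $eh(d-r)+h(r)<eh(d)$.
- If $r\ge1$ and a link is new, her payoff is at most $(e-1)h(d-r+1)+r<eh(d)$.

The graph is rigid, and efforts equal to clique sizes $(1/3)$-support it. By Lemma 1(ii), it arises in a BE for small fixed $c$, large $n$ and large $\beta$. ∎
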